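\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\Lb}{\overline L}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dom}{\operatorname{dom}}
\allowdisplaybreaks

\title{Shuffling in Variational Inequalities:\\ Reaching the Complexity of Independent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a $\mu$-strongly monotone variational inequality in $\R^d$ whose operator is the mean of $n$ monotone $L$-Lipschitz operators. With independent sampling, it can be solved in $\cO((n+\sqrt n\,\Lb/\mu)\log\frac1\varepsilon)$ oracle calls, where $\Lb\le L$ is the mean-square Lipschitz constant. For shuffled data, Medyakov et al.\ proved the bound $\cO(n(L/\mu)^2\log\frac1\varepsilon)$ and asked whether the gap can be closed. We close it for Random Reshuffling, with no additional logarithm. For Shuffle Once we close it up to logarithms and a factor $(nd)^{o(1)}$. We also prove lower bounds for all randomized shuffling methods. They show that our Random Reshuffling rate is optimal when $\Lb/\mu\gtrsim\sqrt n$, and that Shuffle Once is strictly slower in high dimension and at high accuracy.
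\end{abstract}

\section{Introduction}

Variational inequalities (VIs) give a common language for optimization and equilibrium problems. For a monotone operator $F$ and a proper convex lower semicontinuous function $g$, the task is to
\begin{equation}\label{eq:vi}
\text{find } z^*\in\R^d \text{ such that } \langle F(z^*),z-z^*\rangle+g(z)-g(z^*)\ge0\quad\text{for all } z\in\R^d .
\end{equation}
Constraints are included in $g$. Two special cases are standard.

\begin{example}[Convex optimization]
For a smooth convex $f$ and $F=\nabla f$, the solutions of \eqref{eq:vi} are the minimizers of $f+g$.
\end{example}

\begin{example}[Convex-concave saddles]
For a smooth convex-concave $f$, take $F=(\nabla_xf,-\nabla_yf)$ and $g(x,y)=g_1(x)+g_2(y)$. The solutions of \eqref{eq:vi} are the saddle points of $f(x,y)+g_1(x)-g_2(y)$.
\end{example}

In learning problems the operator is an average over data,
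\[
F(z)=\frac1n\sum\nolimits_{i=1}^nF_i(z),
\]
and the cost of a method is the number of evaluations of the components $F_i$. Variance reduction (VR) lowers this cost by replacing $F(z)$ with $F_i(z)-F_i(u)+F(u)$, where $u$ is a reference point. The usual analysis needs the index $i$ to be independent of $z$. Implementations more often read the data in epochs, following a permutation. Random Reshuffling (RR) draws a new uniform permutation for every epoch. Shuffle Once (SO) draws one and keeps it. The Cyclic scheme always uses the order $1,\dots,n$. We ask how much of the benefit of VR survives under each scheme.

\medskip\noindent\textbf{Related Works.}
The deterministic \textsc{Extragradient} \cite{korpelevich} and forward-backward-forward (FBF) \cite{tseng} methods need $\cO(n\frac{\Lb}{\mu}\log\frac1\varepsilon)$ component evaluations. With independent sampling, VR replaces the factor $n\Lb/\mu$ by $n+\sqrt n\,\Lb/\mu$ \cite{palaniappan,alacaoglu}. Lower bounds for linear-span methods appear in \cite{han,zhou}.

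For minimization, VR with shuffling is studied in \cite{shamir,huang,malinovsky}, and Liu \cite{liu} showed that RR is never worse than \textsc{SGD} in its rate on smooth convex problems. For minimax problems and VIs, the works \cite{das,evl,chae} give sublinear rates for shuffling methods without VR.

The closest work is that of Medyakov, Molodtsov, Evseev, Petrov and Beznosikov \cite{medyakov}. They assume that every $F_i$ is $L$-Lipschitz and $\mu$-strongly monotone. Their Theorem~2 gives the complexity $\cO(n\frac{L^2}{\mu^2}\log\frac1\varepsilon)$ for \textsc{Extragradient} with VR under RR and SO, and the recent survey \cite{survey} records this bound. They leave open whether shuffling can match independent sampling. Since a full operator can be summed in any order, deterministic \textsc{Extragradient} is also a shuffling method. We know of no published linear rate for shuffling on this class that improves on it. Table~\ref{tab} compares the results.

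\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\caption{Oracle complexity for strongly monotone VIs.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Algorithm}&\textbf{Sampling}&\textbf{VR?}&\textbf{Complexity}\\\hline
Extragradient \cite{korpelevich}&Deterministic&no&$\cO\big(n\frac{\Lb}{\mu}\ell\big)$\\\hline
Extragradient \cite{alacaoglu}&Independent&yes&$\cO\big((n+\sqrt n\frac{\Lb}{\mu})\ell\big)$\\\hline
Extragradient \cite{medyakov}&RR / SO&yes&$\cO\big(n\frac{L^2}{\mu^2}\ell\big)$\\\hline
Algorithm \ref{alg:rr} (this paper)&RR&yes&$\cO\big((n+\sqrt n\frac{\Lb}{\mu})\ell\big)$\\\hline
Algorithm \ref{alg:so} (this paper)&SO&yes&$(nd)^{o(1)}\,\widetilde\cO\big(n+\sqrt n\frac{\Lb}{\mu}\big)$\\\hline\hline
Lower bound (this paper)&RR&any&$\Omega\big(\sqrt n\frac{\Lb}{\mu}\ell\big)$\\\hline
Lower bound (this paper)&SO&any&$\Omega\big(\sqrt{n\min\{n,\ell\}}\frac{\Lb}{\mu}\ell\big)$\\\hline
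Lower bound (this paper)&Cyclic&any&$\Omega\big(n\frac{\Lb}{\mu}\ell\big)$\\\hline
\end{tabular}

\smallskip
\emph{Notation:} $\ell=\ln\frac1\varepsilon$. The lower bounds are for $\Lb/\mu\gtrsim\sqrt n$ and sufficiently large $d$.
\end{table}

\medskip\noindent\textbf{Contributions.}
Our upper bounds hold under weaker assumptions than those of \cite{medyakov}, because only the mean $F$ has to be strongly monotone.

\noindent$\bullet$ \textit{Random Reshuffling.} We give an extragradient-type method whose complexity equals that of independent sampling. This answers the question of \cite{medyakov} for RR.

\noindent$\bullet$ \textit{Shuffle Once.} A second method uses a single permutation and reaches the same complexity up to a subpolynomial factor. It needs neither linearity nor differentiability of the operators.

\noindent$\bullet$ \textit{Lower bounds.} We show that the RR rate is optimal in terms of $\Lb$, and that neither SO nor the Cyclic scheme admits the same dimension-free guarantee.

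\noindent$\bullet$ \textit{Proof technique.} For RR, we bound the sampling bias by the lengths of the steps, which the energy inequality already controls. For SO, we arrange that the reference point of each component is computed without using the position of that component.

\section{Setup}

\textbf{Assumptions.} The operators $F_i:\R^d\to\R^d$ satisfy the following conditions.

\begin{assumption}\label{as:lip}
For all $z,z'\in\R^d$, the differences $\Delta_i=F_i(z)-F_i(z')$ and their mean $\Delta$ obey
\[
\|\Delta_i\|\le L\|z-z'\|,\qquad \frac1n\sum_i\|\Delta_i\|^2\le\Lb^2\|z-z'\|^2,\qquad\frac1n\sum_i\|\Delta_i-\Delta\|^2\le\delta^2\|z-z'\|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:mon}
On $\dom g$, every $F_i$ is monotone and $F$ is $\mu$-strongly monotone, with $0<\mu\le\Lb$.
\end{assumption}

Either of the first two conditions in Assumption~\ref{as:lip} implies the others, and one can always take
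\[
\delta\le\Lb\le L\le\sqrt n\,\Lb .
\]
Operators given only on a closed convex set containing $\dom g$ can be composed with the projection onto that set. This preserves both assumptions.

A \emph{shuffling method} visits the indices $\pi_1,\dots,\pi_n$ in each epoch, where $\pi$ is the permutation of that epoch. It may evaluate $F_i$ only while it visits $i$. Each visit is charged at least one oracle call, so skipping data is not free. Proximal operators of $g$ are assumed to be available.

\medskip\noindent\textbf{Proximal Algorithm.} Both of our methods approximate the proximal point method \cite{rockafellar}. For $\lambda>0$ and a center $w$, let
\[
g_w=g+\tfrac\lambda2\|\cdot-w\|^2,
\]
and let $J(w)$ be the unique $x$ with $-F(x)\in\partial g_w(x)$. A proximal step for $g_w$ reduces to one for $g$. For $x=J(w)$, strong monotonicity gives $\lambda\langle w-x,x-z^*\rangle\ge\mu\|x-z^*\|^2$. Therefore
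\begin{equation}\label{eq:J}
\Big(1+\frac{2\mu}\lambda\Big)\|x-z^*\|^2+\|w-x\|^2\le\|w-z^*\|^2,\qquad\|x-z^*\|\le\frac{\lambda}{\lambda+\mu}\|w-z^*\| .
\end{equation}
Our goal is to approximate $J(w)$ in few epochs when $\lambda$ is close to $\Lb/\sqrt n$.

\section{Algorithms and Convergence Analysis}

\subsection{Random Reshuffling}

An extragradient step applies a contraction twice, and the fixed point of this contraction is a resolvent. Algorithm~\ref{alg:rr} applies the contraction a random number of times, three on average, and reweights the increments. The result is an unbiased estimate of the resolvent. In the outer loop, the same procedure produces an unbiased estimate of $J(w)$.

\begin{algorithm}[ht]
\caption{RR \textsc{Extragradient} with variance reduction and random depth}\label{alg:rr}
\begin{algorithmic}[1]
\State \textbf{Input:} $z^0\in\R^d$. \textbf{Parameters:} stepsize $\gamma$ and $\lambda=32/(\gamma n)$
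\For{$k=0,\dots,K-1$}
\State $z^{k+1}=\textsc{Debias}\big(\textsc{Pass}(z^k,\cdot),\,z^k\big)$
\EndFor
\State \textbf{Output:} $z^K$
\Statex
\Procedure{Pass}{$w,u$}
\State Compute $F(u)$ in one epoch. Draw a new permutation $\pi$ and set $\hat z_0=u$
\For{$t=1,\dots,n$}
\State Define $T_t(y)=\prox_{\gamma g_w}\big(\hat z_{t-1}-\gamma[F_{\pi_t}(y)-F_{\pi_t}(u)+F(u)]\big)$
\State $\hat z_t=\textsc{Debias}(T_t,\hat z_{t-1})$
\EndFor
\State \Return $\frac1n\sum_{t=1}^n\hat z_t$
\EndProcedure
\Statex
\Procedure{Debias}{$T,y_0$}
\State Draw an independent integer $N\ge2$ with $\Prb(N\ge j)=2^{2-j}$ for $j\ge2$
\State Compute $y_j=T(y_{j-1})$ for $j=1,\dots,N$
\State \Return $y_2+\sum_{j=3}^N2^{j-2}(y_j-y_{j-1})$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Random truncation of this kind is developed in \cite{rhee}. It was applied to proximal points in \cite{asi,recapp} and to resolvents in \cite{akw}. Resolvent steps with VR and independent sampling are studied in \cite{sadiev}.

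It remains to control the bias caused by the permutation. We use algorithmic stability, as \cite{nagaraj,sherman,liu} do for minimization. Resolvents of monotone operators are nonexpansive, so deleting one step moves every later iterate by at most the length of that step. This is why we need the components themselves to be monotone.

\begin{theorem}\label{th:rr}
Under Assumptions \ref{as:lip} and \ref{as:mon}, let $\gamma\le\min\{\frac1{8L},\frac1{3\sqrt n\,\delta}\}$. Algorithm~\ref{alg:rr} satisfies
\[
\E\|z^K-z^*\|^2\le\max\Big\{\frac1{1+\gamma\mu n/16},\ \frac1{16}\Big\}^K\|z^0-z^*\|^2 .
\]
In expectation, one outer iteration takes $6$ epochs and $15n$ oracle calls.
\end{theorem}

\begin{corollary}\label{cor:rr}
Let $\varepsilon\in(0,\frac12]$. With the largest stepsize allowed in Theorem~\ref{th:rr}, Algorithm~\ref{alg:rr} reaches $\E\|z^K-z^*\|^2\le\varepsilon\|z^0-z^*\|^2$ with
\[
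\cO\Big(\Big(n+\frac{L+\sqrt n\,\delta}\mu\Big)\log\frac1\varepsilon\Big)\subseteq\cO\Big(\Big(n+\frac{\sqrt n\,\Lb}\mu\Big)\log\frac1\varepsilon\Big)
\]
oracle calls in expectation. A truncated version has the same guarantee with a deterministic budget of this order.
\end{corollary}

For $L/\mu\ge\sqrt n$, this improves the bound of \cite{medyakov} by a factor of order at least $\sqrt n\,L/\mu$. The stepsize does not depend on $\mu$, and the method stores $\cO(1)$ vectors.

\subsection{Shuffle Once}

With a single permutation, both the reference point $u$ and the center $w$ depend on the order in which the data will be read. The proof of Theorem~\ref{th:rr} then fails. We treat the two dependencies separately.

\medskip\noindent\textbf{A sweep for an arbitrary order.}
Take $m=2^q$ operators $H_1,\dots,H_m$ and a starting point $v$. For $0\le k<q$, divide $\{1,\dots,m\}$ into consecutive blocks of length $2^k$. Starting from $z_0=v$, compute for $t=1,\dots,m$
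\begin{equation}\label{eq:sweep}
\begin{aligned}
y_t&=\arg\min_y\Big\{\gamma g_w(y)+\gamma\langle H_t(z_{t-1}),y\rangle+\tfrac12\|y-z_{t-1}\|^2+\sum_{k=0}^{q-1}2^{-k-1}\|y-c_t^k\|^2\Big\},\\
z_t&=y_t-\gamma\big(H_t(y_t)-H_t(z_{t-1})\big).
\end{aligned}
\end{equation}
Here $c_t^k$ is the mean of the points $y_s$ over the block of length $2^k$ immediately before the one containing $t$. In the first block, $c_t^k=v$. The procedure \textsc{Sweep} returns $\frac1m\sum_ty_t$.

This is an FBF step \cite{tseng} with one anchor for each time scale, and it uses one proximal operator of $g$. Because of the anchors, its error is controlled by sums of the $H_t$ over dyadic blocks, evaluated at the single point $J(w)$ (Lemma~\ref{lem:sweep}).

\medskip\noindent\textbf{The reference point.}
We split the positions into two interleaved halves and approximate $J(w)$ with each half. The result from one half is the reference point for the other. This idea is known in statistics as cross-fitting \cite{chernozhukov}. Algorithm~\ref{alg:cross} applies it recursively to depth $r$. It takes $\cO(2^r)$ epochs and multiplies the expected squared error by at most $2^{-r(r+1)/2}$ (Lemma~\ref{lem:cross}).

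\begin{algorithm}[ht]
\caption{$\textsc{Cross}(w,u,\cP,j)$, where $\cP$ is an increasing list of positions in $\pi$}\label{alg:cross}
\begin{algorithmic}[1]
\State \textbf{if} $j=r$ \textbf{then return} $u$
\State Let $\cP_0$ contain the 1st, 3rd, \dots\ entries of $\cP$, and $\cP_1$ the 2nd, 4th, \dots\ entries
\State $u_a=\textsc{Cross}(w,u,\cP_a,j+1)$ for $a=0,1$
\State For $t=1,\dots,n$, set $\omega_t^a=0$ on $\cP_a$, $\omega^a_t=1$ on $\cP_{1-a}$, and $\omega_t^a=\frac12$ outside $\cP$
\State With $\phi_t=\omega_t^0F_{\pi_t}(u_0)+\omega_t^1F_{\pi_t}(u_1)$, compute $\bar\phi=\frac1n\sum_{t=1}^n\phi_t$\Comment{one epoch}
\State \Return \textsc{Sweep} from $v=u_0$ on the operators $F_{\pi_t}-\phi_t+\bar\phi$, $t\in\cP$\Comment{one epoch}
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{The center.}
The exact map $J$ does not depend on $\pi$. If it is computed accurately, a small Gaussian perturbation hides the remaining dependence, and the permutation can be used again. Adding noise in order to reuse data comes from adaptive data analysis \cite{dwork}. Jin, Karmarkar, Sidford and Wang \cite{jin} use it to share independent samples between proximal subproblems.

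Algorithm~\ref{alg:so} perturbs at two levels. It tests each inner result with the residual
\[
\res_w(u)=\big\|u-\prox_{g/\lambda}(w-F(u)/\lambda)\big\|,
\]
which costs one epoch. Given $\varepsilon\in(0,\frac12]$, its parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
B=\frac{10nd\Lb}{\mu\varepsilon},\quad\eta=B^{-3},\quad M=\lceil15\log_2B\rceil,\quad r=\Big\lceil2\sqrt{\log_2(2ndM)}\Big\rceil,\quad h=\lfloor\log_2n\rfloor,\\
\gamma=\frac1{\sqrt n\,\Lb},\qquad\lambda=\max\Big\{\mu,\frac{2^{r+3}h\Lb}{\sqrt n}\Big\},\qquad K=\Big\lceil\Big(1+\frac\lambda\mu\Big)\ln\frac2\varepsilon\Big\rceil .
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{SO forward-backward-forward method with cross-fitted variance reduction}\label{alg:so}
\begin{algorithmic}[1]
\State \textbf{Input:} $z^0\in\R^d$ and $D>0$ with $\|z^0-z^*\|\le D$. \textbf{Parameters:} \eqref{eq:par}
\State Draw one permutation $\pi$
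\State \textbf{if} $r>h$ \textbf{then} run deterministic \textsc{Extragradient} to squared error $\varepsilon D^2$ and stop
\State $z=\textsc{Perturb}\big(\textsc{Resolve},z^0,D,\frac\lambda{\lambda+\mu},K\big)$
\State \textbf{Output:} the projection $\hat z$ of $z$ onto the ball of radius $D$ around $z^0$
\Statex
\Procedure{Resolve}{$w$}
\State \textbf{if} $\res_w(w)=0$ \textbf{then return} $w$
\State $u=\textsc{Perturb}\big(\textsc{Cross}(w,\cdot,(1,\dots,2^h),0),\,w,\,n\res_w(w),\,\frac12,\,M\big)$
\State \textbf{if} $\res_w(u)\le\eta n^{-2}\res_w(w)$ \textbf{then return} $u$
\State\label{line:fallback} By deterministic \textsc{Extragradient}, find $u$ with $\|u-J(w)\|\le\eta\|w-J(w)\|$
\State \Return $u$
\EndProcedure
\Statex
\Procedure{Perturb}{$\widehat T,u_0,D,\beta,K$}
\For{$k=0,\dots,K-1$}
\State $u_{k+1}=\widehat T(u_k)+\tau_k\zeta_k$, with $\tau_k^2=(1-\beta)\beta^{k+1}D^2$ and a new $\zeta_k\sim\mathcal N(0,I/d)$
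\EndFor
\State \Return $u_K$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:so}
Under Assumptions \ref{as:lip} and \ref{as:mon}, the output of Algorithm~\ref{alg:so} satisfies $\E\|\hat z-z^*\|^2\le\varepsilon D^2$. For an absolute constant $C$, the expected number of oracle calls is at most
\[
\Big(n+\frac{\sqrt n\,\Lb}\mu\Big)\,e^{C\sqrt{\ln(2nd)}}\,\ln^3\frac{2\Lb}{\mu\varepsilon}.
\]
\end{theorem}

The factor $e^{C\sqrt{\ln(2nd)}}$ grows more slowly than any positive power of $nd$. Thus a single shuffle attains the exponent $\frac12$ of $n$ whenever $d$ is polynomial in $n$. The factor is large at practical sizes, so Theorem~\ref{th:so} should be read as a statement about complexity.

\begin{remark}\label{rem:mon}
Both results extend to a merely monotone $F$ that has a solution within distance $D$ of $z^0$. Put $\nu=\varepsilon/(2D)$ and $L'=\Lb+\nu$, and add $\nu(\cdot-z^0)$ to each component. Call the new mean $F_\nu$ and the new solution $z_\nu$. By \eqref{eq:J} with $\mu=0$ and $\lambda=\nu$, we have $\|z_\nu-z^0\|\le D$.

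For any $z$, let $z^+=\prox_{g/L'}(z-F_\nu(z)/L')$. Then $\|z^+-z_\nu\|\le2\|z-z_\nu\|$, and
\[
\operatorname{dist}\big(0,F(z^+)+\partial g(z^+)\big)\le2L'\|z-z^+\|+\nu\|z^+-z^0\|\le\tfrac\varepsilon2+8L'\|z-z_\nu\| .
\]
So RR reaches expected residual $\varepsilon$ in $\widetilde\cO(n+\sqrt n\,\Lb D/\varepsilon)$ calls, and SO needs an extra factor $(nd)^{o(1)}$. The bound obtained by regularization in \cite{medyakov} is $\widetilde\cO(nL^2/\varepsilon^2)$.
\end{remark}

\subsection{Lower Bounds}

The next theorem allows arbitrary query points, memory and internal randomness. Its construction splits a chain into odd and even links, as in \cite{arjevani}. The chain is hidden by random rotations, in the spirit of \cite{woodworth}.

\begin{theorem}\label{th:low}
Let $\Lb\ge4\mu>0$, and let $S,Q,m,n$ be positive integers with $m\le n/2$. There is a dimension $d$ with the following property. For every randomized shuffling method that uses at most $S$ epochs and $Q$ oracle calls, there is a problem on which its output $\hat z$ obeys
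\[
\E\|\hat z-z^*\|^2\ge\frac p3\exp\Big(-4(2S+1)\frac\mu{\Lb}\sqrt{\frac nm}\Big)\|z^0-z^*\|^2>0 .
\]
The problem has $g=0$, $z^0=0$, and affine $\mu$-strongly monotone components with mean-square Lipschitz constant at most $\Lb$. One can take $p=1$ for RR with $m=1$, $p=4^{-m}$ for SO, and $p=1$ for the Cyclic scheme.
\end{theorem}

\begin{corollary}\label{cor:low}
Let $n\ge2$, $\Lb/\mu\ge\max\{4,\sqrt n\}$ and $\ell=\ln\frac1\varepsilon\ge16$. A deterministic oracle budget that guarantees $\E\|\hat z-z^*\|^2\le\varepsilon\|z^0-z^*\|^2$ in every dimension must be
\[
\Omega\Big(\sqrt n\,\frac\Lb\mu\,\ell\Big)\text{ for RR},\qquad\Omega\Big(\sqrt{n\min\{n,\ell\}}\,\frac\Lb\mu\,\ell\Big)\text{ for SO},\qquad\Omega\Big(n\,\frac\Lb\mu\,\ell\Big)\text{ for Cyclic}.
\]
\end{corollary}

The first bound matches Corollary~\ref{cor:rr}. The second separates SO from RR by a factor $\sqrt{\min\{n,\ell\}}$, whereas the analysis in \cite{medyakov} does not distinguish them. The third shows that no method improves on deterministic \textsc{Extragradient} in the worst case under a fixed order.

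\section{Conclusion}

For VIs with monotone components, Random Reshuffling has the complexity of independent sampling, and Shuffle Once comes within a subpolynomial factor of it. These guarantees are for new methods. We do not claim them for the single-loop algorithm of \cite{medyakov}, and we report no experiments. Our lower bounds are in terms of $\Lb$ and do not settle optimality in terms of $L$. We also do not know whether the factor $e^{C\sqrt{\ln(2nd)}}$ in Theorem~\ref{th:so} can be made polylogarithmic or independent of $d$.

\appendix

\section{Basic Inequalities}

For $a,b\in\R^d$ and $\alpha>0$,
\begin{equation}\tag{Young}\label{young}
2\langle a,b\rangle\le\alpha\|a\|^2+\alpha^{-1}\|b\|^2,\qquad\|a+b\|^2\le(1+\alpha)\|a\|^2+(1+\alpha^{-1})\|b\|^2 .
\end{equation}

Let $H$ be Lipschitz on $\R^d$ and monotone on $\dom g$. For small $\gamma$, the map $y\mapsto\prox_{\gamma g}(z-\gamma H(y))$ is a contraction, so $I+\gamma(H+\partial g)$ is onto. By Minty's theorem \cite{bc}, $H+\partial g$ is maximal monotone. In particular, $z^*$ and $J(w)$ exist and are unique. The resolvent $R=(I+\gamma A)^{-1}$ of a maximal monotone operator $A$ satisfies
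\begin{equation}\tag{Firm}\label{firm}
\|Ra-Rb\|^2\le\|a-b\|^2-\|(a-Ra)-(b-Rb)\|^2 .
\end{equation}

Let $f_1,\dots,f_N$ be vectors with mean $\bar f$, let $\varsigma$ be a uniform permutation, and let $\sum_t\alpha_t=0$. Then
\begin{equation}\tag{Perm}\label{perm}
\E\Big\|\sum_t\alpha_tf_{\varsigma_t}\Big\|^2=\frac{\sum_t\alpha_t^2}{N-1}\sum_i\|f_i-\bar f\|^2\le\frac{\sum_t\alpha_t^2}{N-1}\sum_i\|f_i\|^2 .
\end{equation}
To see this, center the vectors and use $\E\langle f_{\varsigma_s},f_{\varsigma_t}\rangle=-\E\|f_{\varsigma_1}\|^2/(N-1)$ for $s\ne t$.

Pinsker's inequality gives
\begin{equation}\tag{TV}\label{tv}
\operatorname{TV}\big(\mathcal N(a,s^2I),\mathcal N(b,s^2I)\big)\le\|a-b\|/(2s).
\end{equation}

We also use the classical rate of deterministic \textsc{Extragradient}. For an $L_0$-Lipschitz, $\mu_0$-strongly monotone operator, it multiplies the distance to the solution by at most $\eta$ in $\cO(\frac{L_0}{\mu_0}\log\frac2\eta)$ iterations.

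\section{Random Reshuffling}

\begin{lemma}\label{lem:debias}
Let the calls to $T$ use independent randomness. Suppose that $\E\|T(y)-x\|^2\le q^2\|y-x\|^2$ for all $y$, where $q\le\frac14$. Then $Y=\textsc{Debias}(T,y_0)$ satisfies
\[
\E Y=x,\qquad\E\|Y-x\|^2\le16q^4\|y_0-x\|^2,
\]
and it makes three calls to $T$ in expectation.
\end{lemma}

\begin{proof}
Extend $(y_j)$ to an infinite sequence independent of $N$, and let $\varrho=\|y_0-x\|$. Then $\|y_j-x\|_{L^2}\le q^j\varrho$ and
\[
Y-x=y_2-x+\sum_{j\ge3}2^{j-2}\mathbf 1_{N\ge j}(y_j-y_{j-1}).
\]
The $j$-th summand has $L^2$ norm at most $2^{(j-2)/2}(1+q)q^{j-1}\varrho$. Hence the series converges in $L^2$, and
\[
\|Y-x\|_{L^2}\le q^2\varrho\Big(1+\frac{\sqrt2(1+q)}{1-\sqrt2q}\Big)\le4q^2\varrho .
\]
Taking expectations term by term gives $\E Y=\lim_j\E y_j=x$. Finally, $\E N=3$.
\end{proof}

\begin{lemma}\label{lem:pass}
Under the conditions of Theorem~\ref{th:rr}, for all $w$ and $u$,
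\[
\E\|\textsc{Pass}(w,u)-J(w)\|^2\le\tfrac1{16}\|u-J(w)\|^2 .
\]
\end{lemma}

\begin{proof}
Put $x=J(w)$ and
\[
H_i=F_i-F_i(u)+F(u),\qquad A_i=H_i+\partial g_w,\qquad R_i=(I+\gamma A_i)^{-1},\qquad\xi_i=H_i(x)-F(x).
\]
Each $A_i$ is $\lambda$-strongly monotone, and $\xi_i\in A_i(x)$. Moreover,
\[
\sum_i\xi_i=0,\qquad\sigma^2:=\frac1n\sum_i\|\xi_i\|^2\le\delta^2\|u-x\|^2 .
\]
We first study the exact sequence $z_0=u$, $z_t=R_{\pi_t}z_{t-1}$. Write
\[
s_t=\big(\E\|z_t-z_{t-1}\|^2\big)^{1/2},\qquad b_t=\E\langle\xi_{\pi_t},z_{t-1}-x\rangle .
\]

\emph{Step 1: the bias.} Clearly $b_1=0$. Let $j<t$, and let $z'$ be obtained from $u$ by applying $R_{\pi_1},\dots,R_{\pi_{t-1}}$ with $R_{\pi_j}$ omitted. By \eqref{firm}, $\|z_{t-1}-z'\|\le\|z_j-z_{j-1}\|$.

The pairs $(\pi_j,z')$ and $(\pi_t,z_{t-2})$ have the same law, since each is built in the same way from $t-1$ distinct uniformly random indices. The Cauchy--Schwarz inequality therefore gives
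\[
\big|\E\langle\xi_{\pi_j},z_{t-1}-x\rangle-b_t\big|=\big|\E\langle\xi_{\pi_j},z_{t-1}-z'\rangle-\E\langle\xi_{\pi_t},z_{t-1}-z_{t-2}\rangle\big|\le\sigma(s_j+s_{t-1}).
\]
For $j\ge t$, symmetry gives $\E\langle\xi_{\pi_j},z_{t-1}-x\rangle=b_t$. Summing over all $j$ and using $\sum_j\xi_{\pi_j}=0$, we get
\[
n|b_t|\le\sigma\sum_{j<t}(s_j+s_{t-1}).
\]
When this is summed over $t$, each $s_j$ with $j<n$ appears $(n-j)+j=n$ times. Thus
\begin{equation}\label{eq:bias}
\sum_t|b_t|\le\sigma\sum_ts_t .
\end{equation}

\emph{Step 2: the energy inequality.} Since $(z_{t-1}-z_t)/\gamma\in A_{\pi_t}(z_t)$, strong monotonicity yields
\[
(1+2\gamma\lambda)\|z_t-x\|^2+\|z_t-z_{t-1}\|^2\le\|z_{t-1}-x\|^2-2\gamma\langle\xi_{\pi_t},z_t-x\rangle .
\]
By \eqref{eq:bias} and \eqref{young},
\[
-2\gamma\sum_t\E\langle\xi_{\pi_t},z_t-x\rangle\le2\gamma\sum_t(|b_t|+\sigma s_t)\le4\gamma\sigma\sum_ts_t\le\frac12\sum_ts_t^2+8n\gamma^2\sigma^2 .
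\]
We have $8n\gamma^2\sigma^2\le\|u-x\|^2$ and $\gamma\lambda n=32$. With $U=\frac1n\sum_t\E\|z_t-x\|^2$ and $V=\sum_ts_t^2$, summation gives
\begin{equation}\label{eq:UV}
64U+\tfrac12V\le2\|u-x\|^2 .
\end{equation}

\emph{Step 3: the computed sequence.} The map $T_t$ is a $\frac18$-contraction with fixed point $R_{\pi_t}\hat z_{t-1}$. Condition on $\pi$ and on the earlier depths. By Lemma~\ref{lem:debias}, $\hat z_t$ has this fixed point as its mean, and its variance is at most $\frac1{256}\|\hat z_{t-1}-R_{\pi_t}\hat z_{t-1}\|^2$.

Let $p_t=(\hat z_{t-1}-R_{\pi_t}\hat z_{t-1})-(z_{t-1}-z_t)$. By \eqref{firm} and \eqref{young} with $\alpha=255$,
\begin{align*}
\E\|\hat z_t-z_t\|^2&\le\E\Big[\|\hat z_{t-1}-z_{t-1}\|^2-\|p_t\|^2+\tfrac1{256}\|p_t+z_{t-1}-z_t\|^2\Big]\\
&\le\E\|\hat z_{t-1}-z_{t-1}\|^2+\tfrac1{255}s_t^2 .
\end{align*}
So $\E\|\hat z_t-z_t\|^2\le V/255$ for all $t$. Jensen's inequality and \eqref{eq:UV} now give
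\[
\E\Big\|\frac1n\sum_t\hat z_t-x\Big\|^2\le2U+\frac{2V}{255}\le\frac{64U+V/2}{32}\le\frac1{16}\|u-x\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:rr}}]
Condition on $z^k=w$ and put $x=J(w)$. By Lemma~\ref{lem:pass} and Lemma~\ref{lem:debias} with $q=\frac14$, the point $z^{k+1}$ has mean $x$ and variance at most $\frac1{16}\|w-x\|^2$. By \eqref{eq:J},
\[
\E\|z^{k+1}-z^*\|^2\le\|x-z^*\|^2+\tfrac1{16}\|w-x\|^2\le\max\Big\{\frac1{1+2\mu/\lambda},\frac1{16}\Big\}\|w-z^*\|^2 .
\]
Since $2\mu/\lambda=\gamma\mu n/16$, the rate follows. An outer iteration calls \textsc{Pass} three times on average. Each call takes two epochs and, on average, $n+n+3n$ evaluations.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:rr}}]
With $K=\lceil(1+\frac{16}{\gamma\mu n})\ln\frac3\varepsilon\rceil$, the factor in Theorem~\ref{th:rr} is at most $\varepsilon/3$. The expected cost $15nK$ has the stated order, and $L+\sqrt n\,\delta\le2\sqrt n\,\Lb$.

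For a deterministic budget, note that $\E(3/2)^N=9/2$. By Markov's inequality, a sum of $k$ independent depths exceeds $8k$ with probability at most $(4.5/1.5^8)^k\le e^{-k}$. Apply this to the $K$ outer depths and to the first $8Kn$ inner depths. With probability at least $1-2e^{-K}\ge1-2\varepsilon/3$, the run uses at most $16K$ epochs and $80Kn$ calls. If it would exceed either limit, stop and return $z^0$. The expected squared error is then at most $\varepsilon\|z^0-z^*\|^2$.
\end{proof}

\section{Shuffle Once}

A \emph{dyadic block} is a subset of $\{1,\dots,m\}$ of the form $\{i2^k+1,\dots,(i+1)2^k\}$. Below, $\sum_I$ runs over the dyadic blocks of length at least two. We write $I^-$ and $I^+$ for the first and second halves of $I$.

\begin{lemma}\label{lem:sweep}
Let $m=2^q$, and let $H_1,\dots,H_m$ be $\gamma^{-1}$-Lipschitz and monotone on $\dom g$. Put $x=J(w)$ and
\[
\xi_t=H_t(x)-F(x),\qquad\bar\xi=\frac1m\sum_t\xi_t,\qquad\Xi_I=\sum_{t\in I^+}\xi_t-\sum_{t\in I^-}\xi_t .
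\]
The output $\bar y$ of \textsc{Sweep} satisfies
\[
\|\bar y-x\|^2\le\frac{q+1}{\gamma\lambda m}\|v-x\|^2+\frac\gamma{4\lambda m}\sum_I\|\Xi_I\|^2+\frac{\|\bar\xi\|^2}{\lambda^2}.
\]
\end{lemma}

\begin{proof}
Let $e_t=y_t-x$ and $\bar e=\bar y-x$. Let $\bar e_I$ be the mean of $e_t$ over $I$, and put $d_I=\bar e_{I^+}-\bar e_{I^-}$. The optimality condition in \eqref{eq:sweep} can be written as
\[
z_{t-1}-z_t-\sum_k2^{-k}(y_t-c_t^k)\in\gamma(H_t+\partial g_w)(y_t).
\]
The operator $H_t+\partial g_w$ is $\lambda$-strongly monotone, and its value at $x$ contains $\xi_t$. Hence
\begin{equation}\label{eq:sw1}
\langle z_{t-1}-z_t,e_t\rangle\ge\gamma\lambda\|e_t\|^2+\gamma\langle\xi_t,e_t\rangle+\sum_k2^{-k}\langle y_t-c_t^k,e_t\rangle .
\end{equation}
Twice the left side equals
\[
\|z_{t-1}-x\|^2-\|z_t-x\|^2+\|z_t-y_t\|^2-\|z_{t-1}-y_t\|^2 .
\]
The Lipschitz condition gives $\|z_t-y_t\|\le\|z_{t-1}-y_t\|$. So the left sides of \eqref{eq:sw1} sum to at most $\frac12\|v-x\|^2$.

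Fix $k$. Let $G$ be a block of length $2^k$ and $G'$ the preceding block. For the first block, put $\bar e_{G'}=v-x$. By Jensen's inequality,
\[
\sum_{t\in G}2^{-k}\langle y_t-c_t^k,e_t\rangle\ge\langle\bar e_G-\bar e_{G'},\bar e_G\rangle=\tfrac12\big(\|\bar e_G\|^2-\|\bar e_{G'}\|^2+\|\bar e_G-\bar e_{G'}\|^2\big).
\]
The first two terms telescope over $G$. We keep the third only when $G'$ and $G$ are the halves of a dyadic block. Summing \eqref{eq:sw1} over $t$ then gives
\begin{equation}\label{eq:sw2}
\frac{q+1}2\|v-x\|^2\ge\gamma\lambda m\|\bar e\|^2+\gamma\sum_t\langle\xi_t,e_t\rangle+\frac12\sum_I\|d_I\|^2 .
\end{equation}
The identity $\langle a,b\rangle+\langle a',b'\rangle=\langle a+a',\frac{b+b'}2\rangle+\frac12\langle a-a',b-b'\rangle$, applied at each scale, gives the Haar expansion
\[
\sum_t\langle\xi_t,e_t\rangle=m\langle\bar\xi,\bar e\rangle+\frac12\sum_I\langle\Xi_I,d_I\rangle .
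\]
By \eqref{young},
\[
-\gamma\sum_t\langle\xi_t,e_t\rangle\le\frac{\gamma\lambda m}2\|\bar e\|^2+\frac{\gamma m}{2\lambda}\|\bar\xi\|^2+\frac12\sum_I\|d_I\|^2+\frac{\gamma^2}8\sum_I\|\Xi_I\|^2 .
\]
Insert this into \eqref{eq:sw2} and divide by $\gamma\lambda m/2$.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $n\ge4$, $r\le h$, $\gamma=1/(\sqrt n\,\Lb)$ and $\lambda\ge2^{r+3}h\Lb/\sqrt n$. For deterministic $w,u$ and a uniform permutation $\pi$,
\[
\E\big\|\textsc{Cross}(w,u,(1,\dots,2^h),0)-J(w)\big\|^2\le2^{-r(r+1)/2}\|u-J(w)\|^2 .
\]
The procedure takes fewer than $2^{r+1}$ epochs, with at most three calls per visit.
\end{lemma}

\begin{proof}
The recursion has $2^r-1$ internal nodes, each taking two epochs. This gives the cost.

We claim that the output of a node with list $\cP$ depends on $\pi$ only through $(\pi_t)_{t\in\cP}$. By induction, this holds for $u_0$ and $u_1$. The positions outside $\cP$ enter only through $\bar\phi$, and they all have the same weights. Their contribution is therefore determined by $u_0$, $u_1$ and the set $\{\pi_t:t\in\cP\}$. This proves the claim.

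Put $x=J(w)$, and let $E_j$ be the largest expected squared distance from $x$ to the output of a node of depth $j$. Then $E_r=\|u-x\|^2$, and it suffices to prove $E_j\le2^{j-r}E_{j+1}$. Fix a node of depth $j<r$. Its list has length $m=2^q$, where $q=h-j$. Define
\[
f_i^a=F_i(x)-F_i(u_a),\qquad\psi_t=F_{\pi_t}(x)-\phi_t=\omega_t^0f_{\pi_t}^0+\omega_t^1f_{\pi_t}^1 .
\]
The operators in the sweep are monotone on $\dom g$ and $\sqrt n\,\Lb$-Lipschitz. So Lemma~\ref{lem:sweep} applies for every $\pi$. Indexed by positions $t\in\cP$, its vectors are $\xi_t=\psi_t-\frac1n\sum_{s=1}^n\psi_s$.

Let $\alpha\in\R^n$ be deterministic and vanish on $\cP_a$. Suppose that it either sums to zero or has a single nonzero entry. Conditionally on $(\pi_t)_{t\in\cP_a}$, the vectors $f_i^a$ are fixed, and the other $N=n-m/2$ indices are uniformly ordered. We have $N-1\ge n/4$ and $\sum_i\|f_i^a\|^2\le n\Lb^2\|u_a-x\|^2$. By \eqref{perm}, or directly in the case of a single entry,
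\begin{equation}\label{eq:key}
\E\Big\|\sum_t\alpha_tf^a_{\pi_t}\Big\|^2\le4\Lb^2\|\alpha\|^2E_{j+1}.
\end{equation}
We apply this separately for $a=0$ and $a=1$, and combine the two bounds by the triangle inequality in $L^2$.

For a dyadic block $I$ of the list $\cP$, let $\chi_t=\pm1$ on $I^\pm$ and $\chi_t=0$ elsewhere. Then $\Xi_I=\sum_a\sum_t\chi_t\omega_t^af^a_{\pi_t}$. The vector $\alpha_t=\chi_t\omega_t^a$ vanishes on $\cP_a$ and has $\|\alpha\|^2=|I|/2$. It has a single nonzero entry if $|I|=2$. Otherwise it sums to zero, because $\cP_0$ and $\cP_1$ alternate. Thus $\E\|\Xi_I\|^2\le8|I|\Lb^2E_{j+1}$, and
\[
\sum_I\E\|\Xi_I\|^2\le8qm\Lb^2E_{j+1}.
\]

For $\bar\xi$, the coefficients are $\alpha_t=(\frac1m\mathbf 1_{t\in\cP}-\frac1n)\omega_t^a$. They vanish on $\cP_a$. They sum to zero because $\sum_{t\in\cP}\omega_t^a=m/2$ and $\sum_{t=1}^n\omega_t^a=n/2$. Also $\|\alpha\|^2\le\frac1m-\frac1n$. So \eqref{eq:key} gives
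\[
\E\|\bar\xi\|^2\le16\Lb^2E_{j+1}/m .
\]

Now use Lemma~\ref{lem:sweep} with $v=u_0$, together with $q\le h$, $h\ge2$ and $m>n2^{-j-1}$:
\[
E_j\le\Big(\frac{h+1}{\gamma\lambda m}+\frac{2h\gamma\Lb^2}\lambda+\frac{16\Lb^2}{\lambda^2m}\Big)E_{j+1}\le\Big(\frac38\,2^{j-r}+\frac14\,2^{-r}+\frac18\,2^{j-2r}\Big)E_{j+1}\le2^{j-r}E_{j+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $T$ be a deterministic map with $\|T(u)-x\|\le\beta\|u-x\|$ for all $u$, where $\beta\in[\frac12,1)$. Let the procedure $\widehat T$ use the permutation $\pi$ and new coins in each call. Suppose that
\[
\E\|\widehat T(u)-T(u)\|^2\le\theta^2\|u-x\|^2\quad\text{for every deterministic }u .
\]
Let $u_0$ and $D>0$ be deterministic, with $\|u_0-x\|\le D$. Then the iterates of $\textsc{Perturb}(\widehat T,u_0,D,\beta,K)$ can be coupled with a sequence $(\tilde u_k)$ that is independent of $\pi$ and of the coins of $\widehat T$, such that
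\[
\E\|\tilde u_k-x\|^2\le\beta^kD^2,\qquad\Prb(u_k\ne\tilde u_k\text{ for some }k\le K)\le K\theta\sqrt{d/(1-\beta)} .
\]
\end{lemma}

\begin{proof}
Let $\tilde u_0=u_0$ and $\tilde u_{k+1}=T(\tilde u_k)+\tau_k\tilde\zeta_k$, with independent $\tilde\zeta_k\sim\mathcal N(0,I/d)$. The moment bound follows by induction, since $\beta^{k+2}+(1-\beta)\beta^{k+1}=\beta^{k+1}$.

Condition on $\pi$ and on the coins of all calls to $\widehat T$. Both sequences are then Markov chains with Gaussian transitions. Couple their transitions maximally while the chains agree, and independently afterwards. The conditional law of $(\tilde u_k)$ does not depend on the conditioning, which gives the independence.

The hypothesis on $\widehat T$ can therefore be used at $\tilde u_k$. By \eqref{tv}, the chains first differ at step $k+1$ with probability at most
\[
\frac{\sqrt d}{2\tau_k}\,\E\|\widehat T(\tilde u_k)-T(\tilde u_k)\|\le\frac{\sqrt d\,\theta\beta^{k/2}D}{2\tau_k}=\frac{\theta\sqrt d}{2\sqrt{\beta(1-\beta)}}\le\theta\sqrt{\frac d{1-\beta}} .
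\]
Sum over $k<K$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:so}}]
Write $\kappa=\Lb/\mu$. First suppose that $r\le h$. Since $M\ge50$, we have $r\ge6$ and $n\ge64$. Also $\Lb/\sqrt n\le\lambda\le8n\Lb$.

\emph{Step 1: \textsc{Resolve} is always accurate.} Let $x=J(w)$ and $u^+=\prox_{g/\lambda}(w-F(u)/\lambda)$. The map $u\mapsto u^+$ fixes $x$ and is $(\Lb/\lambda)$-Lipschitz. Hence $\res_w(u)\le(1+\Lb/\lambda)\|u-x\|$.

Conversely, $F(u^+)-F(u)\in(F+\partial g_w)(u^+)$. Strong monotonicity gives $\|u^+-x\|\le(\Lb/\lambda)\res_w(u)$. Since $1+\Lb/\lambda\le n$, we obtain
\begin{equation}\label{eq:res}
n^{-1}\|u-x\|\le\res_w(u)\le n\|u-x\| .
\end{equation}
So a point that passes the test in \textsc{Resolve} is within $\eta\|w-x\|$ of $x$. In every case, by \eqref{eq:J},
\begin{equation}\label{eq:sure}
\|\textsc{Resolve}(w)-J(w)\|\le\eta\|w-J(w)\|\le\eta\|w-z^*\| .
\end{equation}

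\emph{Step 2: for a deterministic $w$, line~\ref{line:fallback} is reached with probability at most $2/n$.} Assume that $D_w=n\res_w(w)$ is positive. By \eqref{eq:res}, $D_w\ge\|w-x\|$. Apply Lemma~\ref{lem:perturb} with $T\equiv x$ and $\beta=\frac12$. By Lemma~\ref{lem:cross}, we may take $\theta=2^{-r^2/4}\le1/(2ndM)$. The two chains differ with probability at most $M\theta\sqrt{2d}\le1/n$.

If $\tilde u_M$ fails the test, then \eqref{eq:res} gives $\|\tilde u_M-x\|>\eta n^{-4}D_w$. By Markov's inequality, this has probability at most
\[
2^{-M}n^8\eta^{-2}\le B^{-15}B^{8}B^{6}\le1/n .
\]

\emph{Step 3: the error.} By \eqref{eq:J} and \eqref{eq:sure}, Lemma~\ref{lem:perturb} applies to the outer loop with $T=J$, $x=z^*$, $\beta=\lambda/(\lambda+\mu)$ and $\theta=\eta$. Since $1/(1-\beta)=1+\lambda/\mu\le9n\kappa$, we have $K\le B$ and $d/(1-\beta)\le B$. So the outer chains differ with probability at most $1/B$. Also $\beta^K\le\varepsilon/2$.

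The final projection does not increase the distance to $z^*$, and it leaves this distance at most $2D$. Therefore
\[
\E\|\hat z-z^*\|^2\le\beta^KD^2+4D^2/B\le\varepsilon D^2 .
\]

\emph{Step 4: the cost.} The coupled outer sequence is independent of $\pi$ and of the coins of \textsc{Resolve}, so Step~2 applies at each of its points. Thus each actual call to \textsc{Resolve} reaches line~\ref{line:fallback} with probability at most $2/n+1/B\le3/n$.

That line solves a problem with condition number at most $1+\sqrt n$, and takes $\cO(\sqrt nM)$ epochs. The other lines take $\cO(2^rM)$ epochs. The expected number of calls is therefore
\begin{equation}\label{eq:cost}
\cO(nK2^rM)\subseteq\cO\Big((n+\sqrt n\,\kappa)\,4^r(h+1)M\ln\frac2\varepsilon\Big).
\end{equation}
If $r>h$, then $2^r>n$. In that case the cost $\cO(n\kappa\ln\frac2\varepsilon)$ of deterministic \textsc{Extragradient} also obeys the last bound in \eqref{eq:cost}.

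Finally, $4\sqrt a\le a+4$ gives
\[
4^r\le4\cdot2^{4\sqrt{\log_2(2nd)}}\,2^{4\sqrt{\log_2M}}\le64M\,2^{4\sqrt{\log_2(2nd)}} .
\]
Insert this and $M=\cO(\ln(2nd)\ln(2\kappa/\varepsilon))$ into \eqref{eq:cost}. The powers of $\ln(2nd)$ are absorbed by $e^{C\sqrt{\ln(2nd)}}$.
\end{proof}

\section{Lower Bounds}

\begin{proof}[\textbf{Proof of Theorem \ref{th:low}}]
\emph{Step 1: the problem.} Put
\[
N=4S+1,\qquad T=2NQnS,\qquad b=T+3\cdot2^T,\qquad d=(N+1)b,
\]
and write $z=(z_0,\dots,z_N)$ with $z_k\in\R^b$. Let $U_1,\dots,U_N$ be independent Haar orthogonal matrices. Fix a unit vector $v_0$ and set $v_k=U_kv_{k-1}$.

The $k$-th \emph{link} is the skew-symmetric operator $C_k$ with
\[
(C_kz)_{k-1}=U_k^\top z_k,\qquad(C_kz)_k=-U_kz_{k-1},
\]
and all other blocks zero. Let $W_i$ be the sum of the odd links for $i\le m$, the sum of the even links for $m<i\le2m$, and zero otherwise. Then $\|W_i\|\le1$.

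Let $c=\frac\Lb4\sqrt{m/n}$, and let $\rho\in(0,1)$ solve $\rho^{-1}-\rho=\mu/c$. Since $\rho^{-1}-\rho\ge2\ln(1/\rho)$, we have $\rho^2\ge e^{-\mu/c}$. Define
\[
F_i(z)=\mu z+\frac{nc}mW_iz+c\rho\,(0,\dots,0,z_N)-(\mu+c\rho)(v_0,0,\dots,0).
\]
Each $F_i$ is $\mu$-strongly monotone. The mean-square Lipschitz constant is at most $\mu+c\sqrt{2n/m}+c\le\Lb$. Substitution shows that the zero of $F$ is given by $z_k^*=\rho^kv_k$.

\emph{Step 2: progress along the chain.} Call a permutation \emph{separated} if one of the groups $\{1,\dots,m\}$ and $\{m+1,\dots,2m\}$ entirely precedes the other. This always holds when $m=1$, and it holds for the Cyclic order. Under SO it has probability $2/\binom{2m}m\ge4^{-m}$. So all epochs are separated with probability at least $p$.

Fix such permutations and the coins of the method. By adding dummy calls, we may assume exactly $Q$ calls per visit. We answer each call by revealing, one at a time, the products by $U_k$ and $U_k^\top$ that it requires. There are at most $T$ such queries, and the sequence of queried links is fixed.

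Start a counter at $s=0$, and increase it by one whenever link $s+1$ is queried. While only links of one parity are queried, the counter grows by at most one. Hence $s\le2S$ at the end.

\emph{Step 3: the later links stay hidden.} Let $X_k$ be the span of the vectors whose images under $U_k$ are known, including the answers to queries to $U_k^\top$. Given the answers so far, the matrices are independent. Each $U_k$ is known on $X_k$, and is a uniformly random isometry from $X_k^\perp$ to $(U_kX_k)^\perp$. This follows by induction on the queries from the invariance of Haar measure. Define
\[
\Phi=\frac1{b-T}+\sum_{k>s}\E\|P_{X_k}v_{k-1}\|^2,
\]
where $P_X$ is the orthogonal projection onto $X$.

Let $k>s$, and condition on the answers and on $U_1,\dots,U_{k-1}$. In the decomposition
\[
v_k=U_kP_{X_k}v_{k-1}+U_kP_{X_k^\perp}v_{k-1},
\]
the first term is fixed. The second has norm at most one, and its law is rotation invariant in a space of dimension at least $b-T$. So for every unit vector $a$ determined by the answers,
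\begin{equation}\label{eq:hidden}
\E\langle a,v_k\rangle^2\le\Phi\qquad(k>s).
\end{equation}

A query to a link $k\le s+1$ does not increase $\Phi$. Now let $k\ge s+2$. A product by $U_k$ adds at most one unit vector $a\perp X_k$ to $X_k$, and this vector is determined by the earlier answers. It increases $\|P_{X_k}v_{k-1}\|^2$ by $\langle a,v_{k-1}\rangle^2$. A product by $U_k^\top$ adds at most one vector $U_k^\top a$, where the unit vector $a\perp U_kX_k$ is determined by the earlier answers. The increase is then $\langle a,v_k\rangle^2$.

By \eqref{eq:hidden}, each query at most doubles $\Phi$. At the end, $\Phi\le2^T/(b-T)=\frac13$.

\emph{Step 4: the error.} For $k>2S$, apply \eqref{eq:hidden} to a unit vector $a$ whose span contains $\hat z_k$. Then
\[
\E\|\hat z_k-z_k^*\|^2\ge\rho^{2k}\big(1-\E\langle a,v_k\rangle^2\big)\ge\tfrac23\rho^{2k}.
\]
Consequently,
\[
\E\|\hat z-z^*\|^2\ge\frac23\sum_{k=2S+1}^{4S+1}\rho^{2k}\ge\frac13\rho^{2(2S+1)}\|z^*\|^2\ge\frac13e^{-(2S+1)\mu/c}\|z^*\|^2 .
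\]
Averaging over the permutations and the coins costs a factor $p$. Since $\|z^*\|$ does not depend on the matrices, some fixed choice of them satisfies the claimed bound.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:low}}]
Take $m=1$ for RR, $m=\lfloor\min\{n/2,\ell/4\}\rfloor$ for SO, and $m=\lfloor n/2\rfloor$ for the Cyclic scheme. In each case $\ln(3/p)\le\ell/2$. Put $a=\frac\Lb\mu\sqrt{m/n}\ge1$. Theorem~\ref{th:low} forces $2S+1\ge a\ell/8\ge2$, and hence $S\ge a\ell/32$. Every epoch is charged at least $n$ calls.
\end{proof}

\end{document}
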